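\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\polylog}{polylog}

\title{An Unconditional Exponential Quantum Advantage\\ for Memory-Bounded Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum-enhanced bandit algorithms rest on the hope that a small quantum learner can do the work of a much larger classical one. We prove that it can, in a stationary and entirely classical environment, with no reward oracle and no hardness assumption. For every constant $c$ and horizon $T$, we construct a class of stochastic contextual bandits with uniformly random contexts, Bernoulli rewards, and mean rewards computed by ReLU networks of size $\polylog T$. A learner that keeps $\tilde O(\log T)$ qubits and $\tilde O(\log^2T)$ bits between rounds has regret $\polylog T$. Every classical learner that keeps $\log^cT$ bits has regret $(1-o(1))T$, whatever its computing power.

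With other parameters, polylogarithmic quantum memory attains $\tilde O(\sqrt T)$ regret while $T^{1/14}$ classical bits incur linear regret. The lower bound also covers hybrid learners: $O(q\log q)$ qubits can succeed where $q$ qubits and any prescribed polynomial number of bits fail. The class is engineered and has quasi-polynomially many arms. We prove that with few arms no such linear gap is possible.
\end{abstract}

\section{Introduction}

In a stochastic contextual bandit (SCB), a learner sees a random context, picks an arm, and observes a noisy reward whose mean is a fixed unknown function of the two. Its regret is the reward it loses relative to the best policy. Algorithms for this problem are distinguished largely by the model that they carry from round to round. Linear methods keep a design matrix \cite{APS}, and neural methods keep a wide network in addition \cite{ZLG}.

Huang, Tan and Jose \cite{HTJ} asked whether a quantum model can be much smaller. Their QNTK-UCB algorithm performs ridge regression with the tangent kernel of a frozen quantum circuit. Its regret guarantee calls for $\tilde\Omega((TK)^3)$ parameters, for horizon $T$ and $K$ arms, against $\tilde\Omega((TK)^8)$ in the corresponding classical analysis. An attractive feature of their setting is that contexts and rewards stay classical, so no reward oracle has to be built.

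A comparison of two sufficient conditions does not exclude a better classical algorithm. Indeed, a broad family of quantum tangent kernels can be estimated classically \cite{MPD}. The underlying question is therefore about all classical learners at once: \emph{in an ordinary stochastic contextual bandit, by how much can a small quantum learner outperform every much larger classical one?}

The difficulty is stationarity. Quantum streaming algorithms beat classical ones because the stream passes only once \cite{LeG,GKKRW}. A bandit environment never changes and remembers nothing. The learner may restart as often as it likes, return to any position that it has saved, and discard all contexts except the most convenient. An exponential regret gap must survive exponentially many such attempts.

Our contributions are the following.
\begin{itemize}
\item We prove an unconditional separation between polylogarithmic quantum regret and linear classical regret (Theorem~\ref{thm:main}). The classical learner may have any prescribed polynomial amount of memory, measured in the size of the quantum learner. This is enough to hold many contexts, many arms, and an optimal policy. The environment and the quantum learner are both efficient.
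\item The same theorem gives an exponential gap in memory at regret $\tilde O(\sqrt T)$, and a hierarchy in the number of qubits (Corollary~\ref{cor}). For our class, it locates the classical and the quantum memory threshold up to logarithmic factors.
\item We show that many arms are necessary. With few arms, moderate classical memory matches any quantum learner up to $o(T)$ regret (Theorem~\ref{thm:few}).
\end{itemize}

\textbf{Related Works:} Polylogarithmic regret is known for bandits whose rewards can be queried in superposition \cite{Wan,LLL}. With classical feedback, quantum kernels have been studied through regret upper bounds \cite{HTJ,HTJ2}, and learning separations have been proved under cryptographic assumptions \cite{LAT,Jerbi}. We use neither oracles nor assumptions.

Raz \cite{Raz} showed that limited memory can make learning exponentially slow. His example, parity learning, remains hard with quantum memory \cite{LRZ,QParity}. Girish, Raz and Zhan \cite{GRZ} simulate bounded-memory quantum learners classically, at a cost in samples that is exponential in the memory. Quantum space savings are known for random and random-order streams \cite{BDJ,Vor} and for prediction tasks \cite{Ng,Cha}. The closest learning result is that of Zhao et al.\ \cite{Zhao}, who obtain exponential space savings from passively observed samples. For a fixed data distribution, their trade-off gives an at most quadratic gap in the number of samples. Their superpolynomial gaps use data that change over time. Our environment is fixed and our gap is exponential, but our learner must act, so neither result implies the other.

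Closest in technique is the bounded-storage proof of quantumness of Malavolta and Mour \cite{MM}, which builds on \cite{CM,DQW}. From this line of work we take the idea of a verifier that secretly follows a few positions of a long stream. Their verifier keeps a state during the protocol, whereas ours is a reward function. Our quantum measurement is the hidden matching measurement of Bar-Yossef, Jayram and Kerenidis \cite{BJK}. Handing a party's encrypted state to its opponent is the usual way to make it stateless \cite{GS}, and our encryption is in the spirit of \cite{Raz}. Its analysis uses non-malleable extractors \cite{DW,CRS,ACLV}. What we add is a way of combining these tools so that soundness holds without assumptions, against exponentially many resets, with one bit of feedback per round.

\section{Background Setup and the Reward Class}

\subsection{Problem Setting: Contextual Bandits}

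In round $t\in[T]$, the learner sees a context $x_t\in\{0,1\}^d$, drawn independently from a fixed distribution. It chooses an arm $a_t$ from a set of $K$ bit strings. It then receives a reward $r_t\in\{0,1\}$ which, given everything so far, is Bernoulli with mean $h(x_t,a_t)$. The function $h$ is a fixed unknown member of a known class. In the notation of \cite{HTJ}, the feature vector of arm $a$ is the pair $(x_t,a)$. The expected cumulative regret is
\[
\bar R_T=\sum_{t=1}^T\E\Big[\max_a h(x_t,a)-h(x_t,a_t)\Big].
\]

\subsection{Learners with Bounded Memory}

We measure the size of a learner by everything that it retains between rounds.

\begin{definition}
An \emph{$(S,q)$-learner} has a memory of $S$ bits and $q$ qubits, whose initial state does not depend on $h$. In round $t$, it performs a measurement on its memory and on a workspace of any size. The measurement may depend on $(t,x_t)$, and its outcome is $a_t$. The learner then applies a channel, depending on $(t,x_t,a_t,r_t)$, which returns the new memory and discards the rest. The learner is \emph{classical} if $q=0$.
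\end{definition}

Computation within a round is unrestricted. Our lower bound holds on average over $h$, so it also allows an unlimited read-only random tape, such as the frozen weights of a network.

\subsection{Hidden Matchings with Polynomial Phases}\label{sec:hm}

Fix integers $T\ge8$, $q\ge0$ and $S\ge q+L$, where $L=\lceil\log_2T\rceil$. Set
\begin{equation}\label{eq:params}
\kappa=q+L,\qquad m=27\kappa,\qquad B=\lceil S/\kappa\rceil+5,\qquad D=2mB .
\end{equation}
Then $54S\le D\le378S$. Let $N=2^n$ be the least power of two with $N\ge2D^3$, and let $\F$ be the field with $N$ elements. We write $\tr$ for the trace from a binary field to $\F_2$. Contexts are uniform on $\{0,1\}^d$ with $d=2mn$, and we read a context as $x=(x[1],\dots,x[2m])\in\F^{2m}$.

For $j\in[B]$, a context $x$, and a sequence $\ubf=(u_1,\dots,u_B)$ of contexts, define Boolean functions on $\F$ by
\[
\varphi_{j,x}(i)=\tr\Big(\sum_{k=1}^{2m}x[k]\,i^{\,2m(j-1)+k-1}\Big),\qquad
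f_\ubf=\varphi_{1,u_1}\oplus\dots\oplus\varphi_{B,u_B}.
\]
For uniform $\ubf$, the function $f_\ubf$ is the trace of a uniform polynomial of degree less than $D$. Any $D$ of its values are then independent fair bits.

An \emph{edge} is a pair $e=(i,\delta)\in\F^2$, and we put $\partial f(e)=f(i)\oplus f(i+\delta)$. An \emph{answer} is a tuple $y=(i_l,b_l)_{l\in[m]}$ with $i_l\in\F$ and $b_l\in\{0,1\}$. It is \emph{correct for $(\ubf,x)$} if
\[
b_l=\partial f_\ubf(i_l,x[l])\qquad\text{for all }l\in[m].
\]
We call $x$ the \emph{challenge}. The \emph{complement} of an answer is obtained by flipping every $b_l$.

A correct answer to any challenge can be extracted from $m$ copies of the $n$-qubit state
\begin{equation}\label{eq:state}
\ket{f_\ubf}=N^{-1/2}\sum_{i\in\F}(-1)^{f_\ubf(i)}\ket i .
\end{equation}
If $x[l]\ne0$, measure copy $l$ in the basis $(\ket i+(-1)^b\ket{i+x[l]})/\sqrt2$, with one $i$ from each pair. Only outcomes with $b=\partial f_\ubf(i,x[l])$ have nonzero amplitude \cite{BJK}. If $x[l]=0$, take $(i_l,b_l)=(0,0)$. We call this the \emph{matching measurement}.

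\subsection{The Reward Class}\label{sec:class}

The reward function audits many such answers without remembering anything. The audit is organized into $6L$ independent \emph{chains}, each with $N^2$ \emph{phases}. A \emph{node} is a triple $v=(c,\rho,j)\in[6L]\times[N^2]\times[B+2]$. Its children are
\begin{itemize}
\item $(c,\rho,j-1)$, if $j\ge2$, and
\item $(c,\rho-1,B+2)$, if $j=B+2$ and $\rho\ge2$.
\end{itemize}
Chain $c$ is thus a tree with root $v_c=(c,N^2,B+2)$. The number of nodes is
\begin{equation}\label{eq:V}
V=6L(B+2)N^2\le DN^2 .
\end{equation}

The unknown parameter $\theta$ consists of an edge $e_{c,\rho}\in\F^2$ for each phase, and a polynomial $P_v$ of degree less than $8S$ over $\F_{2^d}$ for each node. Identifying contexts with elements of $\F_{2^d}$, we call $F_v(x)=\tr P_v(x)$ the \emph{table} of $v$. For uniform $\theta$, any $8S$ entries of a table are independent fair bits. One should think of a context $x$ as an encryption of the bit $F_v(x)$.

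There are two kinds of arms. Bit strings that encode neither kind have mean reward zero.

\paragraph{Node arms.} A node arm is $a=(v,z,z',y)$, where $v=(c,\rho,j)$ is a node, $z$ and $z'$ are $d$-bit strings, and $y=(i_l,b_l)_l$ is an answer. Let $w=F_{(c,\rho,j-1)}(z)$, with $w=0$ if $j=1$. Let $w'=F_{(c,\rho-1,B+2)}(z')$, with $w'=0$ if $\rho=1$. Define
\begin{equation}\label{eq:val}
\val(x,a)=
\begin{cases}
w\oplus\partial\varphi_{j,x}(e_{c,\rho}), & j\le B,\\
w, & j=B+1,\\
w'\oplus\ind\{\exists l:\ (i_l,z[l])=e_{c,\rho}\text{ and }b_l\ne w\}, & j=B+2,
\end{cases}
\end{equation}
and
\[
h_\theta(x,a)=\tfrac1L\,\ind\{F_v(x)=\val(x,a)\}.
\]
Note that $\val$ reads one entry from the table of each child of $v$, and no other table. A reward of $1$ tells the learner that the current context encrypts $\val(x,a)$. The first $B$ nodes of a phase accumulate the parity on the secret edge. The next node supplies a challenge, and the last records whether the answer is wrong on that edge.

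\paragraph{Claim arms.} A claim arm is a tuple $a=(z_1,\dots,z_{6L})$ of $d$-bit strings. It is \emph{accepted} if $F_{v_c}(z_c)=0$ for every $c$. We set $h_\theta(x,a)=1$ for accepted claims and $h_\theta(x,a)=0$ for the others.

\medskip
Call $\theta$ \emph{balanced} if $\Prob_x(F_v(x)=\val(x,a))\in[1/4,3/4]$ for every node arm $a$. Our class is
\[
\mathcal H=\mathcal H(T,S,q)=\{h_\theta:\theta\text{ is balanced}\}.
\]
For balanced $\theta$, each root table takes both values, so accepted claims exist. They are optimal in every context, and every other arm has regret at least $1-1/L$.

\section{The Quantum Explore-then-Commit Algorithm}

\subsection{Algorithm Description}

Algorithm~\ref{alg} visits the nodes in order. The instruction $\textsc{Wait}(a)$ plays arm $a$ until the reward is $1$, and returns the context of that round. Fields of an arm that \eqref{eq:val} ignores are written as $0$.

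\begin{algorithm}[h]
\caption{Quantum Explore-then-Commit}\label{alg}
\begin{algorithmic}[1]
\For{$c=1,\dots,6L$}
  \State $z_c\gets0$.
  \For{$\rho=1,\dots,N^2$}
    \State Prepare $m$ registers in the state $N^{-1/2}\sum_i\ket i$, and set $z\gets0$.
    \For{$j=1,\dots,B$}
      \State $z\gets\textsc{Wait}((c,\rho,j),z,0,0)$.\label{ln:data}
      \State Apply $\ket i\mapsto(-1)^{\varphi_{j,z}(i)}\ket i$ to every register.
    \EndFor
    \State $z\gets\textsc{Wait}((c,\rho,B+1),z,0,0)$.\label{ln:chal}
    \State Perform the matching measurement for the challenge $z$, obtaining $y$.
    \State $z_c\gets\textsc{Wait}((c,\rho,B+2),z,z_c,y)$.\label{ln:ans}
  \EndFor
\EndFor
\State Play the claim $(z_1,\dots,z_{6L})$ in all remaining rounds.
\end{algorithmic}
\end{algorithm}

\paragraph{Comparison with Existing Algorithms.} QNTK-UCB uses its circuit to compute features within a round, and retains a classical matrix and vector. With $p$ parameters stored to $b$ bits of precision, it is an $(O(p^2b),0)$-learner, however hard its circuit is to simulate. Algorithm~\ref{alg} instead keeps a quantum state across rounds, and that state absorbs more contexts than the classical learner can store. Unlike the algorithms of \cite{Wan,LLL}, it only ever plays classical arms and sees classical rewards.

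\subsection{Regret Analysis}

\paragraph{Main Result}

\begin{theorem}\label{thm:main}
Let $T\ge8$, $L=\lceil\log_2T\rceil$, $q\ge0$ and $S\ge q+L$. The class $\mathcal H(T,S,q)$ has uniform contexts of $d=O((q+L)\log S)$ bits and arms of $O(dL)$ bits. Each of its members is computed by a ReLU network of size $S^{O(1)}$. Moreover:
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} keeps $d/2$ qubits and $O(dL)$ bits, and uses $d^{O(1)}$ elementary operations per round. For every $h\in\mathcal H$, its regret satisfies
\[
\bar R_T=O(S^7\log T).
\]
\item[(b)] For every $(S,q)$-learner, on average over uniformly random balanced $\theta$, and hence for some $h\in\mathcal H$,
\[
\bar R_T\ge\Big(1-\frac1L\Big)T-1 .
\]
\end{enumerate}
All implied constants are absolute.
\end{theorem}

\paragraph{Proof Sketch.} Part (a) holds because the matching measurement never errs. For part (b), we show that the learner almost never plays an accepted claim. The full argument, in Appendix~\ref{app:main}, has three steps.
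\begin{enumerate}
\item \textbf{The rewards reveal nothing usable.} Each table is too large for the learner's memory. Its entry at a fresh context therefore looks random, even together with one other entry of the learner's choice (Lemma~\ref{lem:nm}). One other entry suffices, because checking a claim unwinds along a forest and reads each table once. We may thus replace all feedback by coin flips (Lemma~\ref{lem:hybrid}).
\item \textbf{No challenge is answered correctly.} A fixed answering strategy works for an extremely small fraction of the sequences $\ubf$ (Lemma~\ref{lem:moment}). The fraction is small enough for a union bound over all $2^S$ memory states and all $T^B$ ways of picking $\ubf$ from the observed contexts. This accounts for restarts and for selective use of contexts (Lemma~\ref{lem:solved}).
\item \textbf{Wrong answers spoil the claim.} Each incorrect answer hits the secret edge with probability at least $N^{-2}$, and the learner cannot tell when this happens. Each chain then passes with probability bounded away from one, and all $6L$ chains pass with probability at most $T^{-3}$ (Lemma~\ref{lem:audit}).
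\end{enumerate}

\begin{corollary}\label{cor}
Fix an integer $c\ge3$ and let $T$ be large. For each of the following statements, there is a class of stochastic contextual bandits on which it holds.
\begin{enumerate}
\item[(i)] \emph{(Regret.)} A learner with $O(\log T\log\log T)$ qubits and $O(\log^2T\log\log T)$ bits has regret $O(\log^{7c+1}T)$. Every classical learner with $\log_2^cT$ bits has worst-case regret $(1-o(1))T$.
\item[(ii)] \emph{(Memory.)} A learner with $O(\log^2T)$ qubits and $O(\log^3T)$ bits has regret $O(\sqrt T\log T)$. Every classical learner with $T^{1/14}$ bits has worst-case regret $(1-o(1))T$.
\item[(iii)] \emph{(Qubits.)} Given $q\ge L$, a learner with $O(q\log q)$ qubits and $O(q^2\log q)$ bits has regret $O(q^{7c+1})$. Every learner with $q$ qubits and $q^c$ bits has worst-case regret $(1-o(1))T$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $(S,q)$ equal to $(L^c,0)$, $(\lfloor T^{1/14}\rfloor,0)$ and $(q^c,q)$.
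\end{proof}

\subsection{Discussion and comparison with classical methods}

\paragraph{The memory thresholds are nearly sharp.} Some memory restriction is unavoidable, since a classical learner with unlimited computation and the whole history can simulate any quantum learner. On $\mathcal H$, a classical learner can run Algorithm~\ref{alg} by storing $\ubf$ in place of $\ket{f_\ubf}$. This takes $Bd=O(S\log S)$ further bits. So, given $O(dL)$ bits for bookkeeping, either $O(S\log S)$ bits or $O((q+L)\log S)$ qubits suffice for regret $O(S^7\log T)$. By part (b), $S$ bits and $q$ qubits together incur linear regret.

\paragraph{The advantage lies in exploration.} An optimal policy plays one fixed arm of $O(dL)$ bits. In all three parts of Corollary~\ref{cor}, the unsuccessful learner has room for this policy and could recognize it after a few trials. It cannot find the policy. Read as a protocol, the class is a test of quantumness whose verifier is efficient and stateless, and whose soundness is unconditional against memory-bounded provers.

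\paragraph{Many arms are needed.} In parts (i) and (ii), $K=2^{\polylog T}$. The next theorem, a bandit analogue of the learnability of quantum states \cite{Aar07}, limits what is possible with few arms. It is proved in Appendix~\ref{app:few}.

\begin{theorem}\label{thm:few}
Consider a learner for $K$ arms and $d$-bit contexts whose bits and qubits total $Q$. For every $M\in[T]$, there is a classical learner with $M(d+\lceil\log_2K\rceil+1)$ bits whose regret exceeds that of the given learner by at most
\[
M+1+2T\sqrt{3K(Q+1+\ln T)/M},
\]
for every context distribution and every mean reward function.
\end{theorem}

Suppose that $Q$ and $d$ are polylogarithmic in $T$. Then a linear gap against $T^{\Omega(1)}$ classical bits, as in Corollary~\ref{cor}(ii), requires $K=T^{\Omega(1)}$. Similarly, no fixed power of $\log T$ as the number of arms can give Corollary~\ref{cor}(i) for every $c$.

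\section{Conclusion}

Quantum memory can reduce the regret of a memory-bounded learner from linear to polylogarithmic, in a stationary bandit with classical contexts and classical rewards. This establishes, against all classical algorithms, an advantage in model size of the kind sought in \cite{HTJ}. The advantage comes from coherence kept between rounds, so it is not shared by QNTK-UCB.

The result has limits. The class is designed for the separation and depends on the horizon. We make no claim about smooth rewards or kernels of small effective dimension. Algorithm~\ref{alg} also uses the fact that an arm of mean zero never pays. We leave open whether the exponential gap survives with $K=\polylog T$ arms, or with all mean rewards bounded away from $0$ and $1$, and how far the exponent $7$ can be lowered.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix an $(S,q)$-learner and a round $t^*\in[T]$. We bound the probability that $a_{t^*}$ is its first accepted claim. Until Section~\ref{sec:final}, $\theta$ is uniform over all parameters, balanced or not. For a round $t$ in which a node arm at $v$ is played, define the \emph{signal}
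\[
\beta_t=\ind\{F_v(x_t)=\val(x_t,a_t)\}.
\]
The reward in that round is Bernoulli with mean $\beta_t/L$. The \emph{transcript} is the sequence of contexts, arms, signals and rewards.

For $0\le t<t^*$, experiment $\mathcal E_t$ runs the learner until it has chosen $a_{t^*}$, with two changes to the environment.
\begin{enumerate}
\item Every claim arm pays $0$.
\item If a node arm at $v$ is played in a round $t'$ with $t<t'<t^*$, then the entry $F_v(x_{t'})$ is \emph{overwritten} by an independent fair bit before the signal is computed.
\end{enumerate}
The experiment \emph{succeeds} if $a_{t^*}$ is a claim that is accepted by the tables as they then stand. Let $p_t$ be the probability of success. Nothing is overwritten in $\mathcal E_{t^*-1}$, and rejected claims pay $0$ in the true environment too. Therefore
\begin{equation}\label{eq:first}
\Prob(a_{t^*}\text{ is the first accepted claim in the true environment})\le p_{t^*-1}.
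\end{equation}

\subsection{Replacing the feedback by coin flips}

\begin{lemma}\label{lem:unwind}
In $\mathcal E_t$, the signals after round $t$ can be generated as independent fair bits, without reference to $\theta$. Success can then be decided from the transcript after round $t$, the secret edges, and at most one original entry of each table. The positions of these entries are determined by that part of the transcript.
\end{lemma}

\begin{proof}
For a node arm at $v$, the value $\val(x_{t'},a_{t'})$ does not involve $F_v$. An overwrite is thus equivalent to drawing a fair bit $\beta_{t'}$ and setting
\begin{equation}\label{eq:prog}
F_v(x_{t'})=1\oplus\beta_{t'}\oplus\val(x_{t'},a_{t'}).
\end{equation}
The learner's reward depends only on $\beta_{t'}$, so evaluating \eqref{eq:prog} can be postponed.

To find the value of an entry $F_v(z)$ at a given time, look for the last earlier round $t'$ that overwrote it. If there is none, read the original entry. Otherwise use \eqref{eq:prog}. This calls for one entry of each child's table, as it stood at round $t'$, at a position written in $a_{t'}$. We call this recursion \emph{unwinding}. A claim calls for one entry of each root table, and the nodes form a forest. Hence unwinding visits each node at most once.
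\end{proof}

The next lemma says that a function with limited independence is a non-malleable extractor. For classical side information, results of this kind are due to Cohen, Raz and Segev \cite{CRS}. We give a direct proof that allows quantum side information.

\begin{lemma}\label{lem:nm}
Let $F:\{0,1\}^d\to\{0,1\}$ be a random function, any $4p$ of whose values are independent fair bits. Let $\sigma_F$ be a $p$-qubit state that depends arbitrarily on $F$. A tester receives $\sigma_F$, an independent uniform point $x$, and a bit $b$. It may make one classical query to $F$ at a point other than $x$. Then its acceptance probabilities for $b=F(x)$ and for an independent fair bit $b$ differ by at most $8\sqrt p\,2^{-d/2}$.
\end{lemma}

\begin{proof}
Write $\chi=(-1)^F$. Given $(F,x,b)$, the tester accepts with probability $\Tr(\sigma_FA_{x,b}(\chi))$, where $0\preceq A_{x,b}(\chi)\preceq I$ for every sign vector $\chi$. The difference in question equals
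\[
\tfrac12\,\E\big[\chi(x)\Tr\big(\sigma_F(A_{x,0}(\chi)-A_{x,1}(\chi))\big)\big].
\]
It therefore suffices to fix $b$ and bound $\E\norm Z$, where $Z=2^{-d}\sum_x\chi(x)A_{x,b}(\chi)$.

Summing over the possible query points shows that
\[
A_{x,b}(\chi)=C_x+\sum_{x'\ne x}\chi(x')\,C_{x,x'}
\]
for fixed Hermitian matrices $C_x$ and $C_{x,x'}$. For a random Hermitian matrix $Y$, let $\norm Y_*=(\E\Tr Y^{2p})^{1/2p}$. This is a norm, and $\E\norm Y\le\norm Y_*$. Since $\Tr Z^{2p}$ has degree at most $4p$ in $\chi$, we may compute $\norm Z_*$ with fully independent signs.

For $J\subseteq\{0,1\}^d$, put
\[
Z_J=2^{-d}\sum_{x\in J}\chi(x)A^J_x,\qquad A^J_x=C_x+\sum_{x'\notin J}\chi(x')\,C_{x,x'} .
\]
The matrix $A_x^J$ is the average of $A_{x,b}(\chi)$ over the signs in $J$, so $\norm{A^J_x}\le1$. Condition on the signs outside $J$ and expand $\Tr Z_J^{2p}$. A term has nonzero mean only if its $2p$ indices can be split into equal pairs. There are at most $(2p-1)!!\,2^{dp}\le p^p2^{dp}$ such terms, and each has absolute value at most $2^p2^{-2dp}$. Hence $\norm{Z_J}_*\le\sqrt{2p}\,2^{-d/2}$.

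For a uniformly random set $J$, each term $\chi(x)C_x$ appears in $Z_J$ with probability $1/2$, and each term $\chi(x)\chi(x')C_{x,x'}$ with probability $1/4$. Consequently $Z=4\,\E_JZ_J-Z_{\{0,1\}^d}$. The triangle inequality gives $\norm Z_*\le5\sqrt{2p}\,2^{-d/2}\le8\sqrt p\,2^{-d/2}$.
\end{proof}

\begin{lemma}\label{lem:hybrid}
We have $|p_{t^*-1}-p_0|\le T^{-3}$.
\end{lemma}

\begin{proof}
Fix $1\le t<t^*$. The experiments $\mathcal E_t$ and $\mathcal E_{t-1}$ differ only if $a_t$ is a node arm. For each node $v$, we compare their probabilities of the event that $a_t$ is an arm at $v$ and the experiment succeeds.

Condition on all of $\theta$ except $P_v$. Neither experiment overwrites anything before round $t$, so the remainder of each depends on the earlier rounds only through the learner's memory. Averaged over those rounds, the memory is a state $\sigma_{F_v}$ on $S+q\le2S$ qubits, the same in both experiments.

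Consider a tester that is given $\sigma_{F_v}$, $x_t$ and a bit $b$. It simulates round $t$, and rejects unless $a_t$ is an arm at $v$. It uses $b$ as the entry $F_v(x_t)$, and can compute the signal because it knows the rest of $\theta$. It simulates the later rounds with fair signals, and decides success by unwinding. By Lemma~\ref{lem:unwind}, this requires at most one original entry of $F_v$. If that entry is at $x_t$, the tester uses $b$, and otherwise it makes its query.

For $b=F_v(x_t)$, the tester reproduces $\mathcal E_t$. For a fair bit $b$, it reproduces $\mathcal E_{t-1}$. Apply Lemma~\ref{lem:nm} with $p=2S$ and sum over $v$ and $t$. By \eqref{eq:V}, together with $8\sqrt{2S}\le D$, $D^2\le N$ and $2^{d/2}=N^m$,
\[
|p_{t^*-1}-p_0|\le T\,V\cdot8\sqrt{2S}\,2^{-d/2}\le TN^{3-m}\le T^{-3}.\qedhere
\]
\end{proof}

\subsection{No challenge is answered correctly}

A \emph{strategy} is a randomized map from a challenge $x$ to a list of at most $2T$ answers. Its \emph{value} $\pi(\ubf)$ is the probability, over uniform $x$ and its own randomness, that the list contains an answer correct for $(\ubf,x)$. We bound a high moment of the value by running the strategy on several challenges, as in multi-instance arguments against advice \cite{CGLQ}.

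\begin{lemma}\label{lem:moment}
For every strategy and uniform $\ubf$,
\[
\Prob\big(\pi(\ubf)>2^{-5\kappa}\big)\le2\,(2T\,2^{-4\kappa})^B .
\]
\end{lemma}

\begin{proof}
Run the strategy independently on $B$ uniform challenges. Then $\E\,\pi(\ubf)^B$ is the probability that all $B$ lists contain a correct answer. The first $m$ coordinates of the challenges give $E=mB=D/2$ independent uniform shifts $\delta_1,\dots,\delta_E\in\F$.

Any choice of $i_1,\dots,i_E\in\F$ defines a multigraph, possibly with loops, whose $k$th edge joins $i_k$ to $i_k+\delta_k$. Call the shifts \emph{degenerate} if, for some such choice, a spanning forest of the multigraph has fewer than $E/3$ edges.

The pattern of equalities among the $2E=D$ endpoints can be chosen in at most $D^{2E}$ ways. Fix a pattern whose spanning forest has fewer than $E/3$ edges. Since $\F$ has characteristic two, the shift of each edge outside the forest must equal the sum of the shifts along the forest path between its endpoints. This prescribes more than $2E/3$ shifts in terms of the others. So the shifts are degenerate with probability at most
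\[
D^{2E}N^{-2E/3}=(D^6/N^2)^{E/3}\le2^{-E/3}.
\]

Now fix challenges with nondegenerate shifts, and fix the lists. There are at most $(2T)^B$ ways to select one answer from each list. A selection involves at most $D$ points of $\F$, and on these points the values of $f_\ubf$ are independent fair bits. The parities along the edges of a forest are then independent fair bits as well. So all the selected answers are correct with probability at most $2^{-E/3}$.

As $E/3=9\kappa B$, we conclude that $\E\,\pi(\ubf)^B\le2(2T\,2^{-9\kappa})^B$. Markov's inequality finishes the proof.
\end{proof}

From now on we work in $\mathcal E_0$. By Lemma~\ref{lem:unwind}, its transcript is independent of $\theta$.

Suppose that round $t$ plays a node arm at $(c,\rho,B)$, and set $t_B=t$. For $j=B,\dots,2$, let $t_{j-1}$ be the last round before $t_j$ that overwrote $F_{(c,\rho,j-1)}(z)$, where $z$ is taken from the arm $a_{t_j}$. If all these rounds exist, we say that round $t$ has the \emph{record}
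\[
\ubf^{(t)}=(x_{t_1},\dots,x_{t_B}).
\]
The record is determined by the transcript up to round $t$. Let $\mathsf{Solved}$ be the event that there are rounds $t<\tau<t'<t^*$ such that round $t$ has a record, and the answer in $a_{t'}$ or its complement is correct for $(\ubf^{(t)},x_\tau)$.

\begin{lemma}\label{lem:solved}
In $\mathcal E_0$, we have $\Prob(\mathsf{Solved})\le2T^{-3}$.
\end{lemma}

\begin{proof}
For each round $\tau$ and each $s\in\{0,1\}^S$, define a strategy as follows. On challenge $x$, start the learner at round $\tau$ with context $x$, classical memory $s$, and maximally mixed quantum memory $I/2^q$. Continue to the end of the experiment with fresh contexts and fair signals. List the answers in all node arms played, together with their complements. Let $\pi_{\tau,s}$ be the value of this strategy. It is a deterministic function of $\ubf$.

Let $\mathsf{Lucky}$ be the event that $\pi_{\tau,s}(x_{t_1},\dots,x_{t_B})>2^{-5\kappa}$ for some $\tau$, some $s$, and some $t_1<\dots<t_B$. For fixed rounds, these contexts are independent and uniform. Using Lemma~\ref{lem:moment}, $T\le2^\kappa$ and $\kappa B\ge S+5\kappa$, we get
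\[
\Prob(\mathsf{Lucky})\le T\,2^S\,T^B\cdot2(2T\,2^{-4\kappa})^B\le2^{S+\kappa+1-\kappa B}\le2^{1-4\kappa}\le T^{-3}.
\]

Next fix $t<\tau$. Condition on the transcript before round $\tau$ and on the classical memory $s$ at that time. This fixes the record $\ubf^{(t)}$, if there is one, and leaves $x_\tau$ uniform. The quantum memory is in some state $\sigma\preceq2^q\cdot I/2^q$. Probabilities of later events are positive linear functionals of $\sigma$, so replacing $\sigma$ by $I/2^q$ reduces them by a factor of at most $2^q$, as in \cite{Aar05}. Hence the conditional probability that some later answer or its complement is correct for $(\ubf^{(t)},x_\tau)$ is at most $2^q\pi_{\tau,s}(\ubf^{(t)})$.

If $\pi_{\tau,s}(\ubf^{(t)})>2^{-5\kappa}$, then $\mathsf{Lucky}$ has occurred. Summing over the pairs $(t,\tau)$ gives
\[
\Prob(\mathsf{Solved})\le\Prob(\mathsf{Lucky})+T^2\,2^{q-5\kappa}\le2T^{-3}.\qedhere
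\]
\end{proof}

\subsection{Wrong answers spoil the claim}

\begin{lemma}\label{lem:audit}
Condition on any transcript of $\mathcal E_0$ for which $\mathsf{Solved}$ fails. Then the experiment succeeds with probability at most $T^{-3}$.
\end{lemma}

\begin{proof}
Under this conditioning, $\theta$ is still uniform. We may assume that $a_{t^*}$ is a claim $(z_1,\dots,z_{6L})$. The transcript fixes the course of the unwinding. Hence the final value $Y_c$ of $F_{v_c}(z_c)$ depends only on the parameters of chain $c$, and the $Y_c$ are independent. We show that $\Prob(Y_c=0)\le(1+e^{-1})/2$.

Follow the unwinding through the nodes $(c,\rho,B+2)$ for $\rho=N^2,N^2-1,\dots,1$. Suppose first that it reaches an original entry at one of these nodes. By \eqref{eq:val} and \eqref{eq:prog}, $Y_c$ is then the XOR of that entry and a bit independent of it. So $Y_c$ is fair.

Otherwise, each phase $\rho$ has a round $t'$ that overwrote the relevant entry, with an arm $((c,\rho,B+2),z,z',y)$. In this case $Y_c$ is a constant XORed with $I_1\oplus\dots\oplus I_{N^2}$, where
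\[
I_\rho=\ind\{\exists l:\ (i_l,z[l])=e_{c,\rho}\text{ and }b_l\ne w\}
\]
and $w$ is the value of $F_{(c,\rho,B+1)}(z)$ at round $t'$. The bit $I_\rho$ depends only on the parameters of phase $(c,\rho)$, so these bits are independent. Also $\Prob(I_\rho=1)\le m/N^2\le1/2$. For a lower bound, we unwind $w$ and distinguish two cases.
\begin{itemize}
\item \emph{The unwinding reaches an original entry at some node $(c,\rho,j)$ with $j\le B+1$.} Then $w$ is fair and independent of $e_{c,\rho}$. With probability $1/(2N^2)$, we have both $e_{c,\rho}=(i_1,z[1])$ and $b_1\ne w$.
\item \emph{All $B+1$ entries were overwritten.} Then $z=x_\tau$ for some $\tau<t'$, and the entry at $(c,\rho,B)$ was overwritten in a round $t<\tau$ that has a record. By \eqref{eq:val} and \eqref{eq:prog},
\[
w=\partial f_{\ubf^{(t)}}(e_{c,\rho})\oplus\epsilon,
\]
where the bit $\epsilon$ is determined by the signals. Since $\mathsf{Solved}$ fails, there is an $l$ with $b_l\oplus\epsilon\ne\partial f_{\ubf^{(t)}}(i_l,z[l])$. With probability $1/N^2$, we have $e_{c,\rho}=(i_l,z[l])$, and then $b_l\ne w$.
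\end{itemize}
In both cases $0\le\E(-1)^{I_\rho}\le1-N^{-2}$. Therefore $|\E(-1)^{Y_c}|\le(1-N^{-2})^{N^2}\le e^{-1}$, as required.

Finally, $((1+e^{-1})/2)^2<1/2$. So all $6L$ bits $Y_c$ vanish with probability at most $2^{-3L}\le T^{-3}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:final}

\begin{proof}
\emph{Sizes.} We have $N\le4D^3$ and $D\le378S$. So $n=O(\log S)$ and $d=O(\kappa\log S)$. The longest arms are the claims, with $O(dL)$ bits. Computing $h_\theta$ amounts to selecting among $V=S^{O(1)}$ stored polynomials, performing field arithmetic, and making comparisons. This is a Boolean circuit of size $S^{O(1)}$ followed by a linear output layer. Since $\mathrm{NAND}(u,u')=1-\mathrm{ReLU}(u+u'-1)$ on bits, it is a ReLU network of size $S^{O(1)}$.

\emph{Part (a).} Fix a balanced $\theta$. A call to $\textsc{Wait}(a)$ returns a context $x$ with $F_v(x)=\val(x,a)$. In phase $(c,\rho)$, let $\ubf$ consist of the contexts returned in line~\ref{ln:data}. By induction on $j$, we have $F_{(c,\rho,B)}(u_B)=\partial f_\ubf(e_{c,\rho})$. So the challenge $z$ returned in line~\ref{ln:chal} satisfies $F_{(c,\rho,B+1)}(z)=\partial f_\ubf(e_{c,\rho})$.

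At that point every register is in the state \eqref{eq:state}, so $y$ is correct for $(\ubf,z)$. The indicator in \eqref{eq:val} therefore vanishes in line~\ref{ln:ans}. By induction on $\rho$, we have $F_{(c,\rho,B+2)}(z_c)=0$ after each phase. The final claim is thus accepted, and no further regret is incurred.

By balance, each round of a call to $\textsc{Wait}$ ends that call with probability at least $1/(4L)$. There are $V$ calls, so
\[
\bar R_T\le4LV\le64LD^7=O(S^7\log T).
\]
Between rounds, the algorithm keeps $mn=d/2$ qubits, $O(L)$ contexts, one answer and its loop counters. Each phase operation is a reversible evaluation of $2m$ monomials over $\F$. Each register is measured by an $\F_2$-linear change of basis, one Hadamard gate, and a measurement in the standard basis. All of this takes $d^{O(1)}$ operations per round.

\emph{Part (b).} Lemmas~\ref{lem:solved} and~\ref{lem:audit} give $p_0\le3T^{-3}$, and Lemma~\ref{lem:hybrid} gives $p_{t^*-1}\le4T^{-3}$. Sum \eqref{eq:first} over $t^*$. For uniform $\theta$, the learner plays an accepted claim with probability at most $4T^{-2}$.

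It remains to condition on balance. Fix a node $v$ and the secret edges. As $a$ ranges over the arms at $v$, the function $\val(\cdot,a)$ is one fixed function or its complement. By pairwise independence, the fraction of contexts on which $F_v$ agrees with that function has mean $1/2$ and variance $2^{-d}/4$. By Chebyshev's inequality, $\theta$ fails to be balanced with probability at most $4V2^{-d}\le1/2$.

So for uniformly random balanced $\theta$, an accepted claim is played with probability at most $8T^{-2}$. If none is played, every round has regret at least $1-1/L$. Since $T\ge8$,
\[
\E_\theta\bar R_T\ge(1-8T^{-2})\Big(1-\frac1L\Big)T\ge\Big(1-\frac1L\Big)T-1.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:few}}\label{app:few}

We use the matrix Bernstein inequality \cite{Tropp}. Let $X_1,\dots,X_M$ be independent, centered, Hermitian matrices of dimension $k$, with $\norm{X_i}\le R$ and $\norm{\sum_i\E X_i^2}\le s^2$. Then
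\[
\Prob\Big(\Big\lVert\sum_iX_i\Big\rVert\ge u\Big)\le2k\exp\Big(-\frac{u^2/2}{s^2+Ru/3}\Big).
\]

\begin{proof}
Regard the memory of the given learner as $Q$ qubits. In round $t$ and context $x$, it chooses its arm by a POVM $(E_{t,x,a})_a$. Put
\[
G_t=\E_x\sum_ah(x,a)E_{t,x,a},\qquad 0\preceq G_t\preceq I .
\]
The context $x_t$ is independent of the memory. Hence the learner's expected reward in round $t$ is at most $\lambda_{\max}(G_t)$.

The classical learner plays uniformly random arms for $M$ rounds and stores the triples $(x_i,a_i,r_i)$. In each later round $t$, it computes
\[
\hat G_t=\frac1M\sum_{i=1}^MY_i,\qquad Y_i=K\,r_i\,E_{t,x_i,a_i},
\]
and a unit top eigenvector $\psi$ of $\hat G_t$. It plays $a$ with probability $\langle\psi|E_{t,x_t,a}|\psi\rangle$. Given the stored triples, its expected reward is
\[
\langle\psi|G_t|\psi\rangle\ge\lambda_{\max}(G_t)-2\norm{\hat G_t-G_t}.
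\]

We have $\E Y_i=G_t$, $0\preceq Y_i\preceq KI$ and $\E Y_i^2\preceq KI$. Let $\varepsilon=\sqrt{3K(Q+1+\ln T)/M}$. We may assume that $\varepsilon\le1$, since otherwise the claimed bound exceeds $T$. Bernstein's inequality with $X_i=Y_i-G_t$ gives
\[
\Prob\big(\norm{\hat G_t-G_t}\ge\varepsilon\big)\le2^{Q+1}e^{-3M\varepsilon^2/(8K)}\le1/T .
\]
Relative to the given learner, the classical learner therefore loses at most $1$ in each of the first $M$ rounds, and at most $2\varepsilon+1/T$ in each later round. Summing over the rounds proves the theorem.
\end{proof}

\end{document}
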